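# Size versus Memory in Progress Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least progress measure of a parity game is the value of a quantitative game. Player even attains this value positionally, but player odd may need memory. For Small Progress Measures, linearly many memory states suffice. We study how many are needed when the measure is made smaller.

Consider games with $n$ vertices and $d\le n$ edge priorities, and any finite, linearly ordered, monotone universal graph as the domain of the measure. If its values have $\ell\le d/4$ bits, then in some game player odd needs at least $n^{-8}(n/\ell)^{\lg(d/\ell)}$ states to play optimally. For $d\le n^{1-\varepsilon}$, polynomial memory therefore requires $2^{\Omega(d)}$ values. For $d=n^{\Omega(1)}$, every quasi-polynomial domain requires $n^{(1-o(1))\lg d}$ states.

When also $\ell\ge 200\lg(n/\ell)\lg(d/\ell)$, we construct universal trees that match the bound. Their memory is polynomial when $(n/\ell)^{\lg(d/\ell)}$ is, and has the optimal exponent up to a factor $1+o(1)$ when that quantity is superpolynomial.

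## 1 Introduction

In a parity game, two players called *even* and *odd* move a token along the edges of a finite graph forever. The least priority that recurs determines the winner. Every vertex is won by one of the players with a positional strategy [EJ91]. These games underlie model checking for the modal $\mu$-calculus and controller synthesis, where strategies serve as controllers and as counterexamples.

Jurdziński's Small Progress Measures algorithm (SPM) [Jur00] solves a game by labelling its vertices with elements of an ordered domain and lifting the labels until they are consistent. Its domain is exponential in the number of priorities. After the first quasi-polynomial algorithm [CJK+17], Jurdziński and Lazić [JL17] found a domain of size at most $n^{\lg d+O(1)}$. Such domains are now understood as universal trees or universal graphs, and their least size is known up to a polynomial factor [CDF+19, CF19]. Polynomial algorithms of high degree, based on other methods, have recently been announced; see [Com26].

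The size of a domain does not tell us what its values mean. For SPM, this was explained by Gazda and Willemse [GW15]. They assigned a value to each play and showed that the least progress measure is the value that both players can enforce. This interpretation guided their one-pass derivation of winning strategies for both players. They also noted an asymmetry: player even enforces the value positionally, while player odd may have to consult the history.

The asymmetry matters for algorithms. Ohlmann [Oh21] identified positionality for the opponent as the property that makes such a valuation suitable for strategy improvement, and showed that universal trees lack it. Koh and Loho [KL22] worked around this by carrying the labelling over from one iteration to the next. These results leave open whether a *modest* amount of memory would be enough. Is there a domain that is as small as the succinct one, and whose values are witnessed by strategies as small as those of SPM?

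We show that there is none, and determine the trade-off. An $(n,d)$-*domain* is a linearly ordered, monotone universal graph for games with $n$ vertices and $d$ edge priorities. Its *memory* is the number of states that player odd needs in these games to enforce the least progress measure. Precise definitions follow in Sections 3 and 4. Logarithms $\lg$ are binary.

**Theorem 1.** *Let $d$ be even, $\ell\ge1$ and $4\ell\le d\le n$. Put $\nu=\lg(n/\ell)$ and $\delta=\lg(d/\ell)$.*

1. *Every $(n,d)$-domain with at most $2^\ell$ values has memory at least $2^{\nu\delta}/n^8$. This many states are needed already in a game in which player odd owns every vertex and every cycle is even.*
2. *If $\ell\ge200\,\nu\delta$, then some $(n,d)$-domain with at most $2^\ell$ values, given by a tree, has memory at most*
$$2n\cdot 2^{(\nu+\lg\delta+5)(\delta+\lg\delta+8)}.$$

Our *first* contribution is the lower bound, proved in Section 5. It applies to all domains, whether or not they come from trees. If player odd has little memory, a small game cannot move far from the value at its exit. Yet the values of all small games together must spread far, when distance is measured in steps of less significant priorities. Nesting this argument multiplies many copies of the known lower bound for universal trees. For $d=n^{\Omega(1)}$, it follows that with the succinct measure player odd must remember almost as many bits as a whole label contains.

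Our *second* contribution is the family of trees in part 2, constructed in Section 6. It interpolates between the small and the succinct measures. The hypothesis $\ell\ge200\nu\delta$ costs only a constant factor, because no domain exists with $\ell<\nu\delta/9$. Section 7 gives consequences for strategy improvement with finite memory and for the number of lifts.

All these bounds concern strategies that are *optimal* for the measure; winning strategies need no memory. The memory of optimal strategies has been studied for other quantitative conditions, such as parity games with costs [WZ17]. There the condition is fixed, whereas here we optimise over all domains.

## 2 Parity Games

We write $\Diamond$ for player even and $\square$ for player odd. Throughout, $d=2h$. As is usual in work on universal graphs, priorities label edges. Remark 1 treats priorities on vertices.

**Definition 1.** A *parity game* consists of a finite set $V=V_\Diamond\uplus V_\square$ of vertices and a set $E\subseteq V\times\{1,\dots,d\}\times V$ of edges, written $v\xrightarrow{p}w$. Every vertex has an outgoing edge.

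A nonempty word of priorities, or a cycle, is *even* or *odd* according to its least priority. An *even solitaire game* is a game in which $\square$ owns all vertices and all cycles are even.

**Plays and Strategies.** A *play* is an infinite path in which the owner of each vertex chooses the next edge. Player $\Diamond$ wins it if the least priority occurring infinitely often is even. The vertices split into winning regions $\mathsf{Win}_\Diamond$ and $\mathsf{Win}_\square$, and each player has a positional strategy that wins on the whole of that player's region [EJ91].

A *strategy with $M$ states* keeps one of $M$ memory states. It updates the state as a function of the old state and the edge just taken. It chooses its moves as a function of the current vertex and state. The initial state may depend on the initial vertex.

## 3 Progress Measures over Arbitrary Domains

We use the framework of monotone universal graphs [CF19, Oh21, Oh23], described through the update maps.

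**Definition 2.** A *domain* is a finite linear order $L$ with least element $\bot$, together with monotone maps $f_1,\dots,f_d$ on $L\cup\{\top\}$. Here $\top$ is a new greatest element and $f_p(\top)=\top$. Writing $f_{p_1\cdots p_s}=f_{p_1}\circ\dots\circ f_{p_s}$, we require
$$f_w(x)>x\qquad\text{for every }x\in L\text{ and every odd word }w.\tag{S}$$

Condition (S) says that the graph on $L$ with an edge $x\xrightarrow{p}y$ whenever $x\ge f_p(y)$ has no odd cycle.

Given $\rho:V\to L\cup\{\top\}$, an edge $v\xrightarrow{p}w$ is *progressive* if $\rho(v)\ge f_p(\rho(w))$. The map $\rho$ is a *progress measure* if every vertex of $\Diamond$ has a progressive outgoing edge and all edges leaving vertices of $\square$ are progressive.

The pointwise minimum of all progress measures is again one. We denote it by $\bar\rho$. A *lift* raises $\rho(v)$ to the minimum (for $v\in V_\Diamond$) or maximum (for $v\in V_\square$) of $f_p(\rho(w))$ over the edges $v\xrightarrow{p}w$, if that is larger. From any $\rho\le\bar\rho$, repeated lifting ends in $\bar\rho$.

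**Definition 3.** A domain is an *$(n,d)$-domain* if, in every game with at most $n$ vertices, $\bar\rho(v)\ne\top$ for all $v\in\mathsf{Win}_\Diamond$.

**Trees.** A *tree* of height $h$ is a nonempty set $T\subseteq\mathbb N^h$ of *leaves*, ordered lexicographically. Its *nodes* are the prefixes of its leaves. A leaf is *below* each of its prefixes, including itself. Let $\alpha|_j$ be the prefix of length $j$, and define
$$\alpha\rhd_{2j-1}\beta\iff\alpha|_j>\beta|_j,\qquad\qquad\alpha\rhd_{2j}\beta\iff\alpha|_j\ge\beta|_j .$$
These relations have no odd cycle. A finite tree thus becomes a domain when $f_p(\beta)$ is the least leaf $\alpha$ with $\alpha\rhd_p\beta$, or $\top$ if there is none. SPM, with a uniform bound on its counters, uses the tree $\{0,\dots,n\}^h$.

An *embedding* of one tree into another is a map between their leaves that preserves every $\rhd_p$. A tree is *$(k,g)$-universal* if it has height $g$ and every tree of height $g$ with at most $k$ leaves embeds into it. Let $U(k,g)$ be the least number of leaves of such a tree. We use the following bounds, the lower from [CDF+19] and the upper from [JL17]:
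$$\binom{\lfloor\lg k\rfloor+g-1}{g-1}\ \le\ U(k,g)\ \le\ 2^{\lceil\lg k\rceil}\binom{\lceil\lg k\rceil+g+1}{g}.\tag{1}$$

The next two lemmas are known; see [Jur00] and [CF19], respectively. We include the short proofs.

**Lemma 1.** *A finite graph with priorities $1,\dots,2g$ and no odd cycle has a labelling $\lambda$ into $\mathbb N^g$ such that $\lambda(v)\rhd_p\lambda(w)$ for every edge $v\xrightarrow{p}w$.*

*Proof.* Let $\lambda(v)_j$ be the largest number of edges of priority $2j-1$ on a finite path from $v$ that uses no smaller priority. It is finite because there is no odd cycle. For an edge $v\xrightarrow{p}w$ we have $\lambda(v)_j\ge\lambda(w)_j$ whenever $2j-1\le p$, and the inequality is strict if $2j-1=p$. ∎

**Lemma 2.** *Let $L$ be a domain, let $Y\subseteq L$, and let $q$ be an odd priority with $q-1+2g\le d$. Suppose that every tree $T$ of height $g$ with at most $k$ leaves has a map $e:T\to Y$ such that $\alpha\rhd_p\beta$ implies $e(\alpha)\ge f_{q-1+p}(e(\beta))$. Then $|Y|\ge U(k,g)$.*

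*Proof.* For $1\le p\le 2g$, put an edge $y\xrightarrow{p}y'$ in $Y$ whenever $y\ge f_{q-1+p}(y')$. By (S) there is no odd cycle, so Lemma 1 gives a labelling $\lambda$. Each $\lambda\circ e$ is an embedding. Hence $\lambda(Y)$ is $(k,g)$-universal. ∎

## 4 The operational interpretation and its memory

Fix a domain $L$. For a play $\pi$ with priorities $p_1p_2\cdots$, the sequence $f_{p_1\cdots p_s}(\bot)$ is nondecreasing in $s$. Its eventual value is the *value* $\theta(\pi)$ of the play. This is the usual valuation of a monotone graph [Oh21]. For SPM, on plays in which no counter overflows, it is the value defined in [GW15].

**Lemma 3.**

1. *If $\pi$ is a finite path with priority word $w$ followed by a play $\pi'$, then $\theta(\pi)=f_w(\theta(\pi'))$.*
2. *If $\square$ wins $\pi$, then $\theta(\pi)=\top$.*
3. *If $\pi$ starts in $v$ and all its edges are progressive for $\rho$, then $\theta(\pi)\le\rho(v)$.*

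*Proof.* Items 1 and 3 follow from the definition and monotonicity. For item 2, suppose $\theta(\pi)\neq\top$. By item 1, all suffixes have values in $L$. Consider the suffixes that begin with the least recurring priority and contain no smaller one. Two of them have the same value $x$. Then $f_w(x)=x$ for an odd word $w$, contradicting (S). ∎

Thus $\Diamond$ can positionally keep the value of every play from $v$ at most $\bar\rho(v)$. In particular, $\bar\rho=\top$ on $\mathsf{Win}_\square$.

**Definition 4.** A strategy of $\square$ is *optimal* from $v$ if every play from $v$ consistent with it has value at least $\bar\rho(v)$. The *memory* of an $(n,d)$-domain is the least $M$ such that, in every game with at most $n$ vertices, $\square$ has an optimal strategy with $M$ states from every vertex.

**Example 1.** Take the tree of height 2 whose root has six children, with $3,1,1,1,1,3$ leaves. At a vertex $v$, player $\square$ may traverse a cycle with priorities $2,3,3$, or leave by an edge of priority 1 to a self-loop of priority 4. Cycling forever has value $(0,0)$. Leaving after zero, one, and at least two rounds has value $(1,0)$, $(3,0)$ and $(5,0)$, respectively. An optimal strategy must count the rounds, and needs three states. The even cycle is profitable because it overflows small subtrees.

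We shall obtain optimal strategies from an accelerated form of lifting. It is related to the lifting of quasi-dominions [BDM24] and to tangles [vD18].

**Definition 5.** Let $\rho:V\to L\cup\{\top\}$ and let $c$ be a value. Call an edge $v\xrightarrow{p}w$ *high* if $f_p(\rho(w))\ge c$. A *jump* raises $\rho$ to $c$ on a nonempty set $S$ on which $\rho<c$. It requires a positional strategy $\sigma$ of $\square$ such that:

- every edge $v\xrightarrow{p}w$ with $v\in S$ that is consistent with $\sigma$ is high, or satisfies $w\in S$ and $f_p(c)\ge c$;
- every play from $S$ that is consistent with $\sigma$ and has no high edge is won by $\square$.

A lift is a jump with $|S|=1$. Let $\rho_0$ be $\bot$ on $\mathsf{Win}_\Diamond$ and $\top$ on $\mathsf{Win}_\square$.

**Lemma 4.** *Suppose that jumps lead from $\rho_0$ through $\rho_1,\rho_2,\dots$ to $\rho_s$, and that each vertex is raised fewer than $M$ times. Then from each vertex $v$, player $\square$ can enforce $\theta\ge\rho_s(v)$ with $M$ states.*

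*Proof.* At a vertex $v$, the state is either $0$ or names one of the jumps that raised $v$. Numbering these jumps separately at each vertex, $M$ states suffice. The initial state names the last jump that raised the initial vertex, and is $0$ if there is none.

State $0$ is never left. In it, $\square$ uses his positional winning strategy on $\mathsf{Win}_\square$ and moves arbitrarily elsewhere. This enforces $\rho_0$.

In the state for jump $i$, he follows the strategy $\sigma$ of that jump until a high edge $v\xrightarrow{p}w$ is taken. He then passes to the last jump before $i$ that raised $w$, or to state $0$ if there is none.

We show by induction on $i$ that a play started in jump $i$ has value at least the threshold $c$ of that jump. If no high edge is taken, $\square$ wins the play and its value is $\top$. Otherwise, let $v\xrightarrow{p}w$ be the first high edge. By induction, the suffix from $w$ has value at least $\rho_{i-1}(w)$. So the suffix from $v$ has value at least $c$. Every earlier priority $p'$ satisfies $f_{p'}(c)\ge c$, and Lemma 3(1) finishes the proof. ∎

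Applied to ordinary lifts, Lemma 4 shows that optimal strategies exist, and that the memory of an $(n,d)$-domain $L$ is at most $|L|$.

## 5 A lower bound for every domain

Fix an $(n,d)$-domain $L$. Suppose that $\square$ has optimal strategies with $M$ states in all even solitaire games with at most $n$ vertices. Fix positive integers $b,k,g$ with
$$2k(b+1)<n\qquad\text{and}\qquad bg<h.\tag{2}$$

We cut the priorities into blocks of length $2g$. For $1\le i\le b+1$, put
$$q_i=2g(i-1)+1,\qquad\qquad t_i(x)=\max_{p\ge q_i}f_p(x).$$
Thus $t_i$ is the largest advance that one priority of block $i$ or later can cause. Each $t_i$ is monotone, and $t_1\ge t_2\ge\cdots$. Since $q_i$ is odd, (S) gives $t_i(x)>x$ for $x\in L$. Hence $L$ is partitioned into the intervals
$$\{x\in L: t_i^{\,a}(\bot)\le x<t_i^{\,a+1}(\bot)\},\qquad a=0,1,\dots$$
We call these the *$i$-cells*.

The memory assumption concerns only values that occur in small games. For $s\le n$, call a value *$s$-realisable* if it equals $\bar\rho(u)$ for a vertex $u$ of an even solitaire game with at most $s$ vertices. All such values lie in $L$. Let $z$ be the largest $2k$-realisable value.

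### 5.1 Spreading a Value

From one realisable value we produce many others. They are close to it in steps of $t_i$, but widely spread in steps of $t_{i+1}$.

**Lemma 5.** *Let $1\le i\le b$, and let $x\ge z$ be $s$-realisable, where $s+2k\le n$. There is a set $Y$ of $(s+2k)$-realisable values that meets at least $U(k,g)$ different $(i+1)$-cells, such that every $y\in Y$ satisfies*
$$f_{q_{i+1}q_i}(x)\ \le\ y\ \le\ t_i^{\,2kM}(x).\tag{3}$$

*Proof.* Let $x$ be realised at the vertex $u$ of a game $G$ with at most $s$ vertices. For a tree $T$ of height $g$ with at most $k$ leaves, define a game $H_T$. It has two vertices $\alpha$ and $\alpha'$ for each leaf $\alpha$, all owned by $\square$. Its edges are
$$\alpha\xrightarrow{p}\alpha'\ \text{ for all }p\ge q_{i+1},\qquad\qquad\alpha'\xrightarrow{q_i-1+p}\beta\ \text{ whenever }\alpha\rhd_p\beta .$$
Every vertex has an outgoing edge, because $\alpha\rhd_{2g}\alpha$. A cycle alternates between the two kinds of edge, and its least priority is on an edge of the second kind. As the relations $\rhd_p$ have no odd cycle, $H_T$ is an even solitaire game. It has at most $2k$ vertices, so all its plays have value at most $z$.

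Join $H_T$ to $G$ by an edge $\alpha'\xrightarrow{q_i}u$ for every leaf $\alpha$. This creates no new cycle. Let $\rho_T$ be the least progress measure of the resulting game. No edge leaves $G$, so $\rho_T(u)=x$. Let $Y$ consist of all values $\rho_T(\alpha)$, over all $T$ and all leaves $\alpha$ of $T$.

The path $\alpha\to\alpha'\to u$ gives the lower bound in (3). For the upper bound, consider the play produced by an optimal strategy with $M$ states from $\alpha$. Its value is at least $\rho_T(\alpha)$. If it stays in $H_T$, its value is at most $z\le x$. Otherwise it reaches $u$ without repeating a pair of a vertex and a state, hence within $2kM$ edges. All these edges have priority at least $q_i$, and the rest of the play has value at most $x$. By Lemma 3(1), the whole play has value at most $t_i^{\,2kM}(x)$.

It remains to count cells. Write $t=t_{i+1}$, and let $[y]$ be the least element of the $(i+1)$-cell of $y$. The edges from $\alpha$ to $\alpha'$ give $\rho_T(\alpha)\ge t(\rho_T(\alpha'))$. By monotonicity of $t$, the value $\rho_T(\alpha)$ therefore lies in a later cell than $\rho_T(\alpha')$. So, whenever $\alpha\rhd_p\beta$,
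$$[\rho_T(\alpha)]\ >\ \rho_T(\alpha')\ \ge\ f_{q_i-1+p}(\rho_T(\beta))\ \ge\ f_{q_i-1+p}([\rho_T(\beta)]).$$
Lemma 2 now shows that $\{[y]:y\in Y\}$ has at least $U(k,g)$ elements. ∎

### 5.2 The Product Bound

We apply Lemma 5 once per block. Each time we keep only values that are so far apart that their descendants cannot meet.

**Theorem 2.** *Let $L$ be an $(n,d)$-domain for which $M$ states suffice in all even solitaire games with at most $n$ vertices. For all positive integers $b,k,g$ satisfying (2),*
$$|L|\ \ge\ \left(\frac{U(k,g)}{nM}\right)^{b}.$$

*Proof.* Put $K=2kbM$, so that $K+2\le nM$. We build a family tree of values with generations $0,\dots,b$. The values in generation $i$ will be $(2k(i+1)+1)$-realisable.

Generation $0$ consists of $f_1(z)$. It is realised by adding one vertex to a game that realises $z$. By the lower bound in (3), every value we construct will be at least $f_w(f_1(z))$ for some word $w$. The word $w1$ is odd, so all these values exceed $z$.

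Let $x$ be in generation $i-1$, and take the set $Y$ of Lemma 5. List the $(i+1)$-cells that $Y$ meets. Choose an element of $Y$ from the first cell of the list and from every $(K+2)$-th cell after it. These elements are the children of $x$. There are at least $U(k,g)/(nM)$ of them. With $t=t_{i+1}$, any two children $y<y'$ satisfy
$$t^{K+1}(y)\le y'.\tag{4}$$
Indeed, if $y$ lies in cell number $a$, then $t^{K+1}(y)\le t^{\,a+K+2}(\bot)\le y'$.

Let $y^*$ be a descendant of the child $y$ in generation $b$, where $y^*=y$ if $i=b$. Apply (3) along the line of descent. As $t_j\le t$ for $j>i$, we obtain
$$f_w(y)\le y^*\le t^K(y)$$
for a possibly empty word $w$ of priorities at least $q_{i+1}$. The word $q_{i+1}w$ is odd. Hence
$$y\ <\ f_{q_{i+1}w}(y)\ \le\ t(y^*)\ \le\ t^{K+1}(y).$$
By (4), the intervals $(y,t^{K+1}(y)]$ belonging to different children of $x$ are disjoint. So different children have no common descendant value in generation $b$.

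This holds for every member $x$ of the family. All members of generation $b$ are therefore distinct elements of $L$. ∎

*Proof of Theorem 1(1).* If $\delta<5$, the claimed bound is less than 1. So assume $n\ge d\ge32\ell$.

A path on $n$ vertices with edges of priority 1, ending in an even self-loop, has $n$ distinct values. Thus $\ell\ge\lg n$. Choose
$$b=\left\lceil\frac{\ell}{\lg n}\right\rceil\le\frac{2\ell}{\lg n},\qquad k=\left\lfloor\frac{n-1}{2b+2}\right\rfloor\ge\frac n{4\ell},\qquad g=\left\lfloor\frac{h-1}b\right\rfloor\ge\frac{d\lg n}{8\ell}.$$
These satisfy (2). For $s=\lfloor\lg k\rfloor$ we have $\nu-3\le s\le\lg n$. So (1) gives
$$U(k,g)\ge(g/s)^s\ge2^{(\nu-3)(\delta-3)}\ge2^{\nu\delta}/n^6.$$
Since $|L|^{1/b}\le n$, Theorem 2 yields $M\ge U(k,g)/n^2\ge2^{\nu\delta}/n^8$. ∎

**Remark 1.** The proofs use only even solitaire games. Such a game can be turned into one with priorities on vertices, by splitting each vertex $v$ into copies $(v,p)$, one for each priority leaving $v$. The priority sequences of plays are unchanged. A strategy with $M$ states in the new game gives one with $dM$ states in the old game. So the bounds also apply to domains for vertex-labelled games with $nd$ vertices, with a loss of a factor $d$ in the memory.

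## 6 Strategy construction for player $\square$

In Example 1, memory is spent on overflowing small subtrees. We now build a tree in which the regions that can overflow are small. They are separated by nodes that have room for any subgame.

### 6.1 A Tree with Open Nodes

Fix $k,g\ge1$ and write $U=U(k,g)$. We define trees $O_j$ of height $j$, infinite for $j\ge1$. The tree $O_0$ is a single leaf.

For $j\ge1$, let $g'=\min(g,j)$. Form $F_j$ from a smallest $(k,g')$-universal tree by attaching a copy of $O_{j-g'}$ at each leaf. The children of the root of $O_j$ come in *groups*, numbered $0,1,2,\dots$ from left to right. Each group consists of copies of the immediate subtrees of the root of $F_j$, in their order, followed by one copy of $O_{j-1}$.

By induction, every finite tree of height $j$ embeds into $O_j$, using only the last child of each group. Consequently, every tree of height $j$ with at most $k$ leaves embeds into $F_j$.

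Put $T_\infty=O_h$. The roots of all copies of the trees $O_j$ in $T_\infty$ are *open*; they include the root and the leaves. The *slots* of an open inner node are its nearest open proper descendants. They form an infinite sequence from left to right, and partition the leaves below the node. Truncating a universal tree keeps it universal, so each group contains at most $U+1$ slots.

The *weight* of a leaf is the sum, over its open proper ancestors, of the number of the group through which its branch passes. Let
$$r=\left\lfloor\frac{n-1}{k+1}\right\rfloor,$$
and let $T_{k,g}$ be the tree of all leaves of weight at most $r$.

**Lemma 6.** $\displaystyle |T_{k,g}|\le\binom{h+r}{r}(1+gU)^{\lceil h/g\rceil}$.

*Proof.* For each depth $0,\dots,h-1$, record the group number that a branch takes there, or $0$ if its node at that depth is not open. There are at most $\binom{h+r}r$ such records.

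To determine the leaf, it remains to say at which open nodes the branch enters the $F$-part of its group, and which of at most $U$ slots it then reaches. The depths of these nodes are at least $g$ apart. So each of $\lceil h/g\rceil$ consecutive windows of $g$ depths contributes at most $1+gU$ choices. ∎

The maps $f_p$, progress measures and jumps are defined for $T_\infty$ as for finite trees. Fix a game with at most $n$ vertices. As $T_\infty$ is well ordered, the game has a least progress measure $\rho^*$ over $T_\infty$.

This measure differs from $\top$ exactly on $\mathsf{Win}_\Diamond$. For one direction, apply Lemma 1 to a positional winning strategy of $\Diamond$ and embed the resulting tree into $T_\infty$. The other direction holds because the relations $\rhd_p$ have no odd cycle.

**Lemma 7.** *Every value of $\rho^*$ other than $\top$ lies in $T_{k,g}$.*

*Proof.* Call a node *occupied* if some value of $\rho^*$ is below it. Suppose that a group of an open node $N$ contains at most $k$ values, and that some child of $N$ after this group is occupied. Let $X$ be the first such child.

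Embed the values in the group into its $F$-part. Embed the values below $X$ below the last child of the group. Leave all other values fixed. This map preserves every $\rhd_p$, so it turns $\rho^*$ into another progress measure. The new measure is smaller at the vertices that were below $X$, a contradiction.

Now follow the branch of a value of $\rho^*$ of weight $a$. At its open nodes it skips $a$ groups in total. These groups are disjoint, and each contains at least $k+1$ other values. Hence $a(k+1)\le n-1$. ∎

### 6.2 Reaching the Least Measure in Few Jumps

Let $v\in\mathsf{Win}_\Diamond$. Consider the leftmost leaves of all slots of the open proper ancestors of $\rho^*(v)$. Those that are at most $\rho^*(v)$ form the *ladder* of $v$.

The ladder contains $\bot$. None of its elements has greater weight than $\rho^*(v)$, so it lies in $T_{k,g}$. An ancestor at which the branch takes group $a$ contributes at most $(a+1)(U+1)$ elements. By Lemma 7, the ladder thus has at most $(h+r)(U+1)$ elements.

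We show that $\rho^*$ can be reached without leaving the ladders. The proof uses the following immediate property of the relations $\rhd_p$.

$(*)$ If a leaf $\beta$ is not below a node $P$, then neither $\alpha\rhd_p\beta$ nor $\beta\rhd_p\alpha$ depends on the choice of the leaf $\alpha$ below $P$.

**Lemma 8.** *Let $\rho_0\le\rho\le\rho^*$ and $\rho\ne\rho^*$. Then there is a jump from $\rho$, over $T_\infty$, that moves each raised vertex to an element of its ladder.*

*Proof.* Choose an open node $N$ of least depth such that, for some vertex $v_0$, the leaves $\rho(v_0)$ and $\rho^*(v_0)$ lie below different slots of $N$. By minimality, $\rho(v)$ is below $N$ if and only if $\rho^*(v)$ is. Let $A$ be the set of these vertices.

Let $P$ be a slot of $N$, of depth $j$. Let $A_P$ be the set of vertices $v$ with $\rho(v)$ below $P$. Let $c$ be the leftmost leaf of the next slot; it is the least leaf to the right of $P$. We classify the edges $v\xrightarrow{p}w$ with $v\in A_P$ as follows:

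- the edge is *high* if $f_p(\rho(w))\ge c$;
- it is *inner* if it is not high, $w\in A_P$ and $p>2j$;
- it is *low* otherwise.

Consider the game on $A_P$ in which a high edge wins at once for $\square$, a low edge wins at once for $\Diamond$, and infinite plays are decided by parity. It is positionally determined. There are two cases.

*Case 1: for some slot $P$, player $\square$ has a nonempty winning region $S$.* Let $\sigma$ be his positional winning strategy. Every edge from $S$ consistent with $\sigma$ is high, or is inner and ends in $S$. For $p>2j$ we have $f_p(c)|_j\ge c|_j$. So $f_p(c)$ is to the right of $P$, that is, $f_p(c)\ge c$. Raising $S$ to $c$ is therefore a jump.

Suppose that $\rho^*(v)<c$ for some $v\in S$. From $v$, let $\square$ follow $\sigma$ and let $\Diamond$ take edges that are progressive for $\rho^*$. The first edge $v\xrightarrow{p}w$ satisfies
$$f_p(\rho(w))\le f_p(\rho^*(w))\le\rho^*(v)<c.$$
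So it is not high, and hence it is inner with $w\in S$. Since $f_p(c)\ge c$, we also get $\rho^*(w)<c$. Repeating this gives an infinite play that is won by $\square$, along progressive edges and with values other than $\top$. This is impossible. Thus $c\le\rho^*(v)$ for all $v\in S$, and $c$ is on the ladder of each of them.

*Case 2: for every slot $P$, player $\Diamond$ wins all of $A_P$.* We derive a contradiction.

Fix a positional winning strategy of $\Diamond$ for each $P$. No edge consistent with it is high, and the consistent inner edges form no odd cycle. Apply Lemma 1 to these inner edges, with priorities reduced by $2j$. Since $P$ is open, the resulting tree embeds below $P$. This gives labels $\rho'(v)$ below $P$, for $v\in A_P$, that make the consistent inner edges progressive. Outside $A$, put $\rho'=\rho^*$. We check that $\rho'$ is a progress measure.

An edge that leaves a vertex outside $A$ and is progressive for $\rho^*$ stays progressive. This is trivial if its source has value $\top$, and otherwise follows from $(*)$ applied to $N$.

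It remains to consider a low edge $v\xrightarrow{p}w$ with $v\in A_P$. As $f_p(\rho(w))<c$, some leaf $\alpha$ below $P$ satisfies $\alpha\rhd_p\rho(w)$.

- If $w\in A_P$, then $p\le2j$. In this case $\rhd_p$ does not distinguish between leaves below $P$, so $\rho'(v)\rhd_p\rho'(w)$.
- If $w\notin A_P$, then $\rho(w)$ and $\rho'(w)$ lie below a common node $Q$ that shares no leaf with $P$. For $w\in A$, take for $Q$ its slot of $N$. For $w\notin A$, take the slot containing $\rho(w)$ of the deepest open ancestor of $N$ that has $\rho(w)$ below it. This slot also contains $\rho^*(w)$, by the choice of $N$. Applying $(*)$ to $P$ and then to $Q$ gives $\rho'(v)\rhd_p\rho'(w)$.

So $\rho'$ is a progress measure. But $\rho'(v_0)$ lies in the same slot of $N$ as $\rho(v_0)$, which is to the left of $\rho^*(v_0)$. This contradicts the minimality of $\rho^*$. ∎

**Theorem 3.** *Every finite tree $T$ with $T_{k,g}\subseteq T\subseteq T_\infty$ is an $(n,d)$-domain with memory at most $(h+r)(U(k,g)+1)$.*

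*Proof.* By Lemma 7, $\rho^*$ is a progress measure over $T$. So $T$ is an $(n,d)$-domain. Every progress measure over $T$ is also one over $T_\infty$, and hence $\rho^*$ is the least.

Repeated use of Lemma 8 leads from $\rho_0$ to $\rho^*$ by jumps along the ladders. The ladders lie in $T$. On $T$, the maps $f_p$ of $T$ are at least those of $T_\infty$, so these jumps are also jumps over $T$. Each vertex is raised fewer than $(h+r)(U+1)$ times. Lemma 4 gives the bound. ∎

For $k=g=1$ we have $T_\infty=\mathbb N^h$ and $T_{1,1}\subseteq\{0,\dots,n\}^h$. Thus the SPM domain has memory at most $n+d$.

*Proof of Theorem 1(2).* We have $\nu\ge\delta\ge2$. Choose
$$k=\lceil8\delta n/\ell\rceil,\qquad s=\lceil\lg k\rceil+1,\qquad\gamma=\lceil32\delta d/\ell\rceil,\qquad g=s\gamma.$$
Then
$$s\le\nu+\lg\delta+5\le4\nu,\qquad\qquad\lg(6\gamma)\le\delta+\lg\delta+8\le6\delta.$$
By (1), $U\le2^s\binom{g+s}s\le(2e(\gamma+1))^s\le(6\gamma)^s$. It follows that $1+gU\le(6\gamma)^{2s}$.

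Put $R=\ell/(8\delta)$. Then $r\le R$ and $h+R\le d$. The two factors in Lemma 6 satisfy
$$\lg\binom{h+r}r\le R\lg\frac{ed}R=R\,\bigl(\delta+\lg(8e\delta)\bigr)\le\frac\ell2$$
and
$$\lceil h/g\rceil\lg(1+gU)\le\Bigl(\frac d\gamma+2s\Bigr)\lg(6\gamma)\le\frac\ell4+48\nu\delta\le\frac\ell2 .$$
Hence $|T_{k,g}|\le2^\ell$. By Theorem 3, its memory is at most $2n(6\gamma)^s$, which is within the stated bound. ∎

## 7 Illustrating the trade-off

First we check that the hypothesis of Theorem 1(2) is necessary up to its constant. A domain with at most $2^\ell$ values has memory at most $2^\ell$, and $\ell\ge\lg n$. Part 1 then gives $\nu\delta\le\ell+8\lg n\le9\ell$.

Under the hypotheses of part 2, let $M^*$ be the least memory of an $(n,d)$-domain with at most $2^\ell$ values. Then $M^*$ is polynomial in $n$ exactly when $\nu\delta=O(\lg n)$. If instead $\nu\delta/\lg n\to\infty$, then $\delta\to\infty$, and
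$$\lg M^*=(1\pm o(1))\,\lg\frac n\ell\,\lg\frac d\ell .$$
For $d=n$ this gives the following.

| Bits per value | Least memory |
|---|---|
| $\lg^3n$ | $n^{(1\pm o(1))\lg n}$ |
| $n^a$, for fixed $0<a<1$ | $n^{((1-a)^2\pm o(1))\lg n}$ |
| $n/2^{\sqrt{\lg n}}$ | $n^{O(1)}$ |

The two ends of the trade-off are as follows.

**Corollary 1.** *Let $L$ be an $(n,d)$-domain with $d\le n$.*

1. *If $d\le n^{1-\varepsilon}$ with $\varepsilon>0$, and $L$ has memory at most $n^\mu$, then $\lg|L|\ge d/2^{(\mu+8)/\varepsilon}$.*
2. *If $d=n^{\Omega(1)}$ and $|L|\le2^{n^{o(1)}}$, then $L$ has memory at least $n^{(1-o(1))\lg d}$.*

*Proof.* Put $\ell=\lg|L|$. In item 1 we may assume $\ell\le d/4$. Then $\nu\ge\varepsilon\lg n$ and $\nu\delta\le(\mu+8)\lg n$, so $\delta\le(\mu+8)/\varepsilon$. In item 2 we have $\nu=(1-o(1))\lg n$ and $\delta=(1-o(1))\lg d$. ∎

**Strategy Improvement.** Consider an algorithm that evaluates a strategy of $\square$, at each vertex, by the least value $\theta$ of a consistent play. Suppose it stops when these values form a progress measure. The values never exceed $\bar\rho$, so its final strategy is optimal. The lower bounds therefore apply to the strategies it must handle. In particular, for $d=n^{\Omega(1)}$, no such algorithm combines a quasi-polynomial domain with strategies that have polynomially many states.

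**Lifting.** The same trade-off governs the number of lifts on even solitaire games, although these are trivial to solve.

**Corollary 2.** *Assume the hypotheses of the respective parts of Theorem 1, and let lifting start from the constant labelling $\bot$.*

1. *For every $(n,d)$-domain with at most $2^\ell$ values, there is an even solitaire game with at most $n$ vertices on which every lifting order makes at least $2^{\nu\delta}/n^8-1$ lifts.*
2. *For the tree of Theorem 1(2), every even solitaire game with at most $n$ vertices has a lifting order that makes at most $2n^2\cdot2^{(\nu+\lg\delta+5)(\delta+\lg\delta+8)}$ lifts.*

*Proof.* By Lemma 4, a run with $\Lambda$ lifts yields optimal strategies with $\Lambda+1$ states. This proves item 1.

For item 2, consider a jump in an even solitaire game. Player $\square$ wins no play, so its strategy $\sigma$ leads from every vertex of $S$ to a high edge. Lifting the vertices of $S$ in order of their distance along $\sigma$ from such an edge brings each of them to at least $c$. By monotonicity, the jumps in the proof of Theorem 3 can thus be simulated with at most one lift each time a vertex is raised. ∎

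The same simulation shows that SPM needs only $n(n+d)$ lifts on these games, in a suitable order. In contrast, for $d=n^{\Omega(1)}$, every quasi-polynomial domain needs $n^{(1-o(1))\lg d}$ lifts on one of them, in every order.

## 8 Conclusions and Future Work

We have studied how the operational interpretation of progress measures behaves when the domain shrinks, with two results.

1. Every $(n,d)$-domain obeys a product lower bound that relates its size to the memory of player odd. For $d\le n^{1-\varepsilon}$, keeping the polynomial memory of SPM forces a domain of size $2^{\Omega(d)}$.
2. Trees with open nodes attain this trade-off in the range of Theorem 1(2), up to polynomial factors and lower-order terms in the exponent.

The logarithms of the two bounds in Theorem 1 differ by $O(\nu\lg\delta+\lg n)$. We do not know whether the term $\nu\lg\delta$ is necessary. The theorem also says nothing about a fixed number of priorities, where the question is how the exponent of $n$ depends on a constant amount of memory. Finally, our lower bound uses condition (S) for words of every length. It would be interesting to treat domains that satisfy it only for words of length at most $n$.
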